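\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\setA{\mathscr{A}}
\newcommand\ga{\mathsf{a}}
\newcommand\gb{\mathsf{b}}
\newcommand\mm{\mathfrak{m}}
\newcommand\eps{\varepsilon}
\newcommand\tp{\mathtt{t}}
\newcommand\NN{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Minimal Mather sets with distinct factor frequencies]{Interval exchanges and minimal Mather sets with distinct factor frequencies for pairs of $2{\times}2$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kozyakin recently found a pair of real $2{\times}2$ matrices with two spectrum maximizing products, $BAA$ and $BBA$, that use the factor $A$ with different frequencies. We show that different optimal frequencies can coexist on a single minimal set. There is a pair of real $2{\times}2$ matrices whose Mather set is minimal and carries exactly two ergodic measures, with different frequencies of $A$. This follows from a realization theorem: every order-reversing exchange of four intervals satisfying Keane's condition occurs, up to a fixed substitution and a countable set, as the Mather set of a pair of real $2{\times}2$ matrices. We also show that the coding of any irreducible exchange of $m$ intervals satisfying Keane's condition is exactly the Mather set of $m$ positive $2{\times}2$ matrices.
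\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Consider invertible real square matrices $A_1,\ldots,A_m$ of the same size, and write $\setA=\{A_1,\ldots,A_m\}$. For $\omega\in\{1,\ldots,m\}^{\mathbb Z}$ put
\[
A(\omega,k)=A_{\omega_{k-1}}\cdots A_{\omega_1}A_{\omega_0}.
\]
The \emph{joint spectral radius}~\cite{RS} of $\setA$ is
\[
\rho(\setA)=\lim_{k\to\infty}\max_\omega\|A(\omega,k)\|^{1/k}.
\]
It depends continuously on the matrices~\cite{Jun}. A product of $k$ factors with spectral radius $\rho(\setA)^k$ is called \emph{spectrum maximizing}. A norm in which $\|A_i\|\le\rho(\setA)$ for all $i$ is called \emph{extremal}. Every irreducible set has such a norm~\cite{Bar}.

Contrary to the finiteness conjecture~\cite{LW}, spectrum maximizing products need not exist~\cite{BM}. Their role is then played by measures. A shift-invariant probability measure $\mm$ is \emph{maximizing} if
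\begin{equation}\label{eq:max}
\inf_{k\ge1}\frac1k\int\log\|A(\omega,k)\|\,d\mm(\omega)=\log\rho(\setA).
\end{equation}
The union $Z(\setA)$ of the supports of these measures is the \emph{Mather set}. We use the following results of Morris~\cite[Prop.~2.2, Thm.~2.3]{Mor}, passing from his one-sided sequences to two-sided ones. The maximizing measures form a nonempty compact convex set. They are exactly the invariant probability measures on $Z(\setA)$, and one of them has support $Z(\setA)$. In any extremal norm,
\begin{equation}\label{eq:tight}
\|A(\omega,k)\|=\rho(\setA)^k\qquad\text{for all }\omega\in Z(\setA),\ k\ge1.
\end{equation}

Which dynamical systems can be Mather sets of a pair of $2{\times}2$ matrices? The counterexamples to the finiteness conjecture in~\cite{BM,Koz05,HMST,MS,JP} are Sturmian. They are thus codings of circle rotations, and each factor has a definite frequency. Laskawiec~\cite[Question~1.7]{Las} asks which measures can be maximizing. He finds a periodic or Sturmian maximizing measure throughout four large regions, which include all irreducible nonnegative pairs. Outside these regions, Kozyakin~\cite{Koz22} observed non-Sturmian behavior numerically, and singled out the existence of factor frequencies as one of the good properties of the known examples.

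Several optimal regimes can also coexist. Bochi and Laskawiec~\cite{BL} found an open set of pairs with two spectrum maximizing products, both containing $A$ equally often. In the paper~\cite{Koz24}, from which the present work starts, Kozyakin made $BAA$ and $BBA$ spectrum maximizing at once, so that the optimal frequency is not unique. There the two frequencies belong to different periodic orbits, and three consecutive letters tell which orbit is being followed.

We prove that the optimal frequency can fail to be unique even when all sequences in the Mather set contain the same finite words. The reason is that pairs of $2{\times}2$ matrices realize all regular order-reversing exchanges of four intervals. These are return maps of translation flows in genus two, and by Keane~\cite{Kea77} they need not be uniquely ergodic. We know of no earlier pair of $2{\times}2$ matrices with a minimal, non-uniquely ergodic Mather set.

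Several ingredients are borrowed. Inequality~\eqref{eq:cross} is a form of the geometric obstruction used by Bochi and Rams~\cite{BR}, following~\cite{BM}, to prove that certain Mather sets have zero entropy. The description of interval exchanges by an order condition goes back to Ferenczi and Zamboni~\cite{FZ}. Interval exchanges have been linked to maximal continuants in~\cite{DEZ} and to ergodic optimization for expanding maps in~\cite{Bro}. Closed worst-case trajectories of planar switched systems are classical, see~\cite{Bos}, and so are one-dimensional lattice gases with convex repulsion~\cite{Hub}. The main new step is a construction that makes two matrices behave like four independently weighted ones.

The results are stated in Section~\ref{sec:main}. The construction occupies Section~\ref{sec:example}, and the remaining proofs are collected in Section~\ref{sec:proofs}.

\section{Main results}\label{sec:main}

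Let $m\ge2$, let $\pi$ be a permutation of $\{1,\ldots,m\}$, and let $p$ be a probability vector. Cut $[0,1)$ into consecutive half-open intervals of lengths $p_1,\ldots,p_m$. The \emph{interval exchange} $F_{\pi,p}$ rearranges them by translations, putting the $i$th interval in place number $\pi(i)$. Let $Y(\pi,p)$ be the closure of the set of its two-sided itineraries. The itinerary map sends Lebesgue measure to a measure $\mm_{\pi,p}$ with support $Y(\pi,p)$.

The permutation $\pi$ is \emph{irreducible} if it preserves no set $\{1,\ldots,j\}$ with $1\le j<m$. The exchange is \emph{regular} if $\pi$ is irreducible, all $p_i$ are positive, and Keane's condition holds: the backward orbits of the $m-1$ division points are infinite and pairwise disjoint. For irreducible $\pi$, rational independence of the $p_i$ is sufficient.

We use the following standard facts~\cite{Kea75,FZ,Yoc}. The subshift $Y(\pi,p)$ has at most $(m-1)k+1$ words of length $k$. For irreducible $\pi$, equality holds for all $k$ exactly when the exchange is regular. The coding of a regular exchange, by its own partition or by a finer finite partition into half-open intervals, is an infinite minimal subshift. The coding map is then a bijection outside countable sets.

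For the order-reversing permutation $\pi(i)=5-i$ of four intervals we write simply $F_p$ and $Y(p)$. From now on, words in $A,B$ are written in the order in which their letters are applied.

\begin{theorem}\label{thm:pair}
There are five words $W_1,\ldots,W_5$ in the letters $A,B$, whose bi-infinite concatenations are uniquely decomposable, with the following property. For every regular order-reversing exchange $F_p$ of four intervals there are real $2{\times}2$ matrices $A,B$ with nonreal eigenvalues and a minimal subshift $Y\subset\{1,\ldots,5\}^{\mathbb Z}$ such that:
\begin{enumerate}[\upshape(i)]
\item $Z(\{A,B\})$ consists of all shifts of the sequences $\cdots W_{\omega_{-1}}W_{\omega_0}W_{\omega_1}\cdots$ with $\omega\in Y$;
\item the letter map $1,2,3,4,5\mapsto1,2,3,3,4$ takes $Y$ onto $Y(p)$ and is one-to-one outside a countable set.
\end{enumerate}
In particular, the Mather set is minimal and there is no spectrum maximizing product. The ergodic maximizing measures correspond bijectively to the ergodic invariant probability measures of $F_p$.
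\end{theorem}

\begin{corollary}\label{cor:freq}
There is a pair of real $2{\times}2$ matrices $A,B$ such that:
\begin{enumerate}[\upshape(i)]
\item its Mather set $Z$ is infinite and minimal;
\item it has exactly two ergodic maximizing measures, and the factor $A$ has different frequencies $\alpha_1<\alpha_2$ with respect to them;
\item for a residual set of $\omega\in Z$, the proportion of letters $A$ among $\omega_0,\ldots,\omega_{k-1}$ has lower limit $\alpha_1$ and upper limit $\alpha_2$;
\item the function $t\mapsto\rho(\{tA,B\})$ is not differentiable at $t=1$.
\end{enumerate}
\end{corollary}

If one matrix per interval is allowed, then any permutation can be treated and no substitution is needed. This simpler result is the model for the proof of Theorem~\ref{thm:pair}.

\begin{theorem}\label{thm:tuple}
For a permutation $\pi$ of $\{1,\ldots,m\}$, $m\ge2$, and $\theta\in\mathbb R^m$, let $\setA(\theta)$ consist of the matrices
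\[
A_i=e^{\theta_i}\begin{pmatrix}1&i\\ \pi(i)&i\,\pi(i)+1\end{pmatrix},\qquad i=1,\ldots,m.
\]
Every maximizing measure of $\setA(\theta)$ has the form $\mm_{\pi,q}$. Conversely, for every positive probability vector $p$ there is a $\theta$ for which $\mm_{\pi,p}$ is maximizing. If $F_{\pi,p}$ is regular, then $Z(\setA(\theta))=Y(\pi,p)$ for this $\theta$.
\end{theorem}

Two notions are used in both proofs.

\begin{definition}\label{def:order}
A subshift is \emph{$\pi$-ordered} if the following holds for any two of its words $iw$ and $i'w'$ of equal length, where $i,i'$ are letters: if $\pi(i)<\pi(i')$, then $w\le w'$ lexicographically.
\end{definition}

Fix an extremal norm and put $\tilde A_i=A_i/\rho(\setA)$. A \emph{lift} of $\omega\in Z(\setA)$ consists of unit column vectors $v_k$ and row vectors $u_k$ of unit dual norm such that
\[
v_{k+1}=\tilde A_{\omega_k}v_k,\qquad u_k=u_{k+1}\tilde A_{\omega_k},\qquad u_kv_k=1\qquad(k\in\mathbb Z).
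\]
By~\eqref{eq:tight} such vectors exist on every finite interval of indices, so lifts exist by compactness. If $u$ and $v$ come from any two lifts, and $M$ is any product of the $\tilde A_i$, possibly empty, then
\begin{equation}\label{eq:compare}
|uMv|\le1.
\end{equation}

\section{Basic example}\label{sec:example}

We take a continuous-time switched system with a closed worst-case trajectory and sample its two modes with different small time steps. The optimal rounding of the switching times turns out to be governed by a lattice gas, whose parameters we then tune.

\subsection{The matrices and the limit norm}\label{ssec:norm}

Define $\lambda_0>0$ by $\lambda_0^2=(\sqrt5-1)/2$, so that
\begin{equation}\label{eq:golden}
\lambda_0^2+\lambda_0^4=1,\qquad \lambda_0^{-2}-\lambda_0^2=1,\qquad \lambda_0^{-2}+\lambda_0^4=2.
\end{equation}
Throughout, $\lambda$ is close to $\lambda_0$ and $\mu=\lambda^2$. Put $\ell=-\frac12\log\lambda$, and let $\psi\in(0,\pi/2)$ be the solution of $\psi\cot\psi=\ell\tanh\ell$. Set $T=\sqrt{\psi^2+\ell^2}$, $\zeta=\ell/T$, $\Lambda=\operatorname{diag}(1,\lambda)$, and
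\[
\ga=\begin{pmatrix}0&-1\\1&-2\zeta\end{pmatrix},\qquad
\gb=\Lambda\ga\Lambda^{-1}=\begin{pmatrix}0&-1/\lambda\\ \lambda&-2\zeta\end{pmatrix},\qquad
S=e^{T\ga}\Lambda^{-1}.
\]
The eigenvalues of $T\ga$ are $-\ell\pm i\psi$. Hence $\det S=1$ and
\[
\tr S=2\Bigl(\cosh\ell\cos\psi-\frac\ell\psi\sinh\ell\sin\psi\Bigr)=0.
\]
It follows that $S^2=-I$ and $\gb=S^{-1}\ga S=S\ga S^{-1}$. Therefore
\begin{equation}\label{eq:runs}
e^{(T+\tau)\ga}=S\Lambda e^{\tau\ga},\qquad e^{(T+\tau)\gb}=-\Lambda e^{\tau\ga}S^{-1}.
\end{equation}

Let $e_1,e_2$ be the standard basis. The spiral arc $\Gamma=\{e^{\tau\ga}e_1:0\le\tau\le T\}$ has positive curvature and runs counterclockwise from $e_1$ to $Se_1$, through less than half a turn. Its initial and final tangent vectors are $e_2$ and $\lambda Se_2$. So the arcs $\Gamma,S\Gamma,-\Gamma,-S\Gamma$ form a closed convex $C^1$ curve, which is the unit sphere of a norm $\NN$. The quadratic form
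\[
\det(\ga v,\gb v)=(\lambda^{-1}-1)\,v^{(2)}\bigl((1+\lambda)v^{(1)}-2\zeta v^{(2)}\bigr)
\]
vanishes at both ends of $\Gamma$ and is positive between them. Thus on $\pm\Gamma$ the field $\ga$ is tangent to the sphere, while $\gb$ points strictly inward except at the endpoints. On $\pm S\Gamma$ the roles are exchanged. In particular, neither flow increases $\NN$.

Given $R>0$, real numbers $\varphi,\chi$, and a large integer $n$, define
\begin{equation}\label{eq:AB}
A=e^{\delta\ga},\quad B=e^{\delta'\gb},\qquad
\delta=\frac T{n+\varphi},\quad\delta'=\frac T{n'+\chi},\quad n'=\lfloor n/R\rfloor.
\end{equation}
Both matrices have nonreal eigenvalues, so the pair is irreducible. Note that $\delta'/\delta=R+O(\delta)$.

\subsection{Passage to a lattice gas}\label{ssec:gas}

A \emph{configuration} is a bounded sequence of integer pairs $(s_i,t_i)$, $i\in\mathbb Z$. Put
\[
h_{2i}=s_i-\varphi,\qquad h_{2i+1}=R(t_i-\chi),
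\]
and consider the formal energy
\begin{equation}\label{eq:H0}
H=\frac12\sum_{j,l}\lambda^{|j-l|}h_jh_l+\sum_i\varpi,
\end{equation}
in which the constant $\varpi$ is counted once for each pair.

Suppose that a finite block of pairs is replaced by another. The lengths may differ, and either block may be empty. The terms that involve the block, or join a site on its left to a site on its right, have a finite sum. The change of this sum is the \emph{increment} of $H$. A configuration is a \emph{ground state} if, for some real $\varpi$, no replacement has a negative increment.

\begin{lemma}\label{lem:reduction}
Let $(\lambda,R,\varphi,\chi)$ range over a compact set, with $\lambda$ near $\lambda_0$ and $R>0$. There is a constant $C$ such that, for large $n$, the following statements hold uniformly in the parameters.
\begin{enumerate}[\upshape(i)]
\item Every sequence in the Mather set of~\eqref{eq:AB} is a concatenation of words $A^{n+s_i}B^{n'+t_i}$ with $|s_i|,|t_i|\le C$.
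\item In any lift, the vectors at the start of the $i$th of these words are proportional to $(1,\delta x)^\tp$ and $(1,-\delta y)$, where
\[
x=\sum_{j\ge1}\lambda^jh_{2i-j}+O(\delta),\qquad y=\sum_{j\ge0}\lambda^jh_{2i+j}+O(\delta).
\]
\end{enumerate}
Moreover, suppose that $n\to\infty$ along a sequence, that the parameters converge, and that configurations from \textup{(i)} converge coordinatewise. Then their limit is a ground state for the limiting parameters.
\end{lemma}

The proof is given in Section~\ref{ssec:proof-red}. We now change variables. Write
\[
R=\lambda+\lambda^{-1}+\eps,\qquad \sigma_i=s_i+t_{i-1}+t_i,\qquad \xi_{2i}=\sigma_i,\qquad \xi_{2i+1}=\eps t_i.
\]
Let $K$ be the operator with matrix $(\lambda^{|j-l|})$. Let $q^i$ be the sequence with entries $-1,\ \lambda+\lambda^{-1},\ -1$ at the sites $2i,2i+1,2i+2$ and zeros elsewhere. Then
\begin{equation}\label{eq:decomp}
h=\xi+\sum_it_iq^i-w,
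\end{equation}
where $w$ equals $\varphi$ at even sites and $R\chi$ at odd sites. The sequence $Kq^i$ vanishes except at the site $2i+1$, where it equals $\lambda^{-1}-\lambda$. Expanding~\eqref{eq:H0} and absorbing a constant into $\varpi$, we obtain
\begin{equation}\label{eq:H}
H=\sum_{j<l}\lambda^{l-j}\xi_j\xi_l+\sum_i\Bigl(\frac{\sigma_i(\sigma_i-1)}2+\kappa\frac{t_i(t_i-1)}2-f\sigma_i-\eps g\,t_i+\varpi\Bigr).
\end{equation}
Here $\kappa=\lambda^{-2}-\lambda^2+2\eps(\lambda^{-1}-\lambda)+\eps^2$, and $f,g$ are given by
\begin{equation}\label{eq:phases}
(Kw)_0=f+\tfrac12,\qquad R(Kw)_1-2(Kw)_0=\eps g+\tfrac\kappa2.
\end{equation}

For periodic configurations,~\eqref{eq:H} is an exact identity between energies per period. An increment is the limit of the changes in energy per period when longer and longer windows are repeated periodically. Hence increments may be computed from~\eqref{eq:H}, using replacements of blocks of pairs $(\sigma_i,t_i)$. Since $K$ is invertible on $2$-periodic sequences, we may prescribe $f,g$ and recover $\varphi,\chi$ from~\eqref{eq:phases}.

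\subsection{Cells}\label{ssec:cells}

Let $\eps>0$, and suppose that all $\sigma_i,t_i$ belong to $\{0,1\}$. We speak of \emph{large particles}, of charge $1$, at even sites, and \emph{small particles}, of charge $\eps$, at odd sites. A \emph{cell} is a block of pairs that begins with a large particle and ends just before the next one. It is specified by its number $k$ of pairs and by the set $\mathcal O\subset\{1,3,\ldots,2k-1\}$ of positions of its small particles, counted from its left end.

Fix a large odd number $d$. We shall need six cells:
\[
\begin{array}{lll}
P_0:&k=d,&\mathcal O=\varnothing;\\
P_1:&k=d,&\mathcal O=\{d\};\\
Q_{00}:&k=d+1,&\mathcal O=\{d,d+2\};\\
Q_{10}:&k=d+1,&\mathcal O=\{d-2,d,d+2\};\\
Q_{01}:&k=d+1,&\mathcal O=\{d,d+2,d+4\};\\
Q_{11}:&k=d+1,&\mathcal O=\{d-2,d,d+2,d+4\}.
\end{array}
\]
Put
\[
\nu=\lambda^{2d},\qquad\eta=\eps\lambda^d,\qquad z_0=\frac1{1-\nu},\qquad z_*=\frac{1+\eta}{1-\nu}.
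\]
For a large particle at the site $j$, define $z,\bar z,D,\bar D$ by
\[
z=\sum_{l\le j}\lambda^{j-l}\xi_l=z_*-\eta D,\qquad \bar z=\sum_{l\ge j}\lambda^{l-j}\xi_l=z_*-\eta\bar D.
\]
For a cell $c=(k,\mathcal O)$ let $\nu_c=\lambda^{2k}$, $a_c=\sum_{r\in\mathcal O}\lambda^{2k-r}$ and $\bar a_c=\sum_{r\in\mathcal O}\lambda^r$. Crossing $c$ from left to right changes $D$ to $D'=\nu_cD+\beta_c$. Crossing it from right to left changes $\bar D$ to $\nu_c\bar D+\bar\beta_c$. Here
\[
\eta\beta_c=z_*-1-\nu_cz_*-\eps a_c,\qquad \eta\bar\beta_c=z_*-1-\nu_cz_*-\eps\bar a_c.
\]
In particular,
\begin{equation}\label{eq:beta}
\beta_{P_1}=\bar\beta_{P_1}=0,\quad\beta_{P_0}=\bar\beta_{P_0}=1,\quad
\beta_{Q_{ij}}=\bar\beta_{Q_{ji}}=\beta_{Q_{00}}-i\lambda^4-j\lambda^{-2}.
\end{equation}

Consider the small particles of $c$ together with the large particle that follows $c$. Add up their interactions with everything to their left, their on-site terms, and $k\varpi$. With $z$ taken at the left end of $c$, the result is
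\[
z(\eps\bar a_c+\nu_c)+\eps a_c+I_c,\qquad
I_c=\eps^2\sum_{\substack{r,r'\in\mathcal O\\ r<r'}}\lambda^{r'-r}-f-\eps g|\mathcal O|+k\varpi.
\]
Since $\eps\bar a_c+\nu_c=(z_*-1)(1-\nu_c)-\eta\bar\beta_c$, this equals
\[
\eta^2(V_c+\bar\beta_cD)+\eta(z_*-1)(D'-D),
\]
where the \emph{weight} $V_c$ is defined by
\begin{equation}\label{eq:V}
\eta^2V_c=\nu_cz_*^2-(z_*-1)^2+\eps z_*(a_c+\bar a_c)+I_c.
\end{equation}

Extend this notation to words in cells by the rules
\begin{gather*}
\nu_{UU'}=\nu_U\nu_{U'},\qquad\beta_{UU'}=\nu_{U'}\beta_U+\beta_{U'},\qquad\bar\beta_{UU'}=\bar\beta_U+\nu_U\bar\beta_{U'},\\
V_{UU'}=V_U+V_{U'}+\beta_U\bar\beta_{U'}.
\end{gather*}
For the empty word, $\nu_U=1$ and the other three quantities vanish. Sum the contributions of the cells of a word $U$, and add the interaction $z(\bar z-1)$ across its right end. The terms containing the factor $\eta(z_*-1)$ telescope. We find that replacing $U$ by $U'$ has increment $\eta^2(E(U')-E(U))$, where
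\begin{equation}\label{eq:E}
E(U)=V_U+\bar\beta_UD+\beta_U\bar D+\nu_UD\bar D.
\end{equation}
In this formula $D$ is taken at the left end of the word and $\bar D$ at its right end.

\subsection{Selection of the parameters}\label{ssec:param}

Let $J$ be a large integer, $N=2J+1+1/d$, and
\[
\theta=(\theta_1,\theta_2,\theta_3)\in\Theta=[-9,1]\times[-1,30]\times[-1,1].
\]
We choose $d$ first, then $J$, and finally $n$. In this subsection and the next, $O(\eps)$ and $o(1)$ refer to $J\to\infty$ with $d$ fixed, uniformly on $\Theta$. Put
\[
\varpi_0=(1-\mu)\nu z_0^2,\qquad f_0=\nu z_0+d\varpi_0.
\]

\begin{lemma}\label{lem:param}
For large $d$, and then large $J$, there are a number $R$, independent of $\theta$, and continuous functions $\lambda,f,g$ of $\theta\in\Theta$ with $\eps>0$, such that for every $\varpi$
\begin{equation}\label{eq:tune}
V_{P_0}-V_{P_1}=\theta_1,\qquad V_{Q_{00}}-\bigl(1+\tfrac1d\bigr)V_{P_1}=-N\theta_2,\qquad V_{Q_{01}}-V_{Q_{00}}=\theta_3.
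\end{equation}
Moreover, $\eps=o(1)$, $\lambda=\lambda_0+o(1)$, $f=f_0+o(1)$, $g=2z_0\lambda^d+o(1)$, and
\begin{equation}\label{eq:window}
2\le\nu^J\beta_{Q_{ij}}\le3\qquad(i,j\in\{0,1\}).
\end{equation}
\end{lemma}

\begin{proof}
The constant $\varpi$ cancels from~\eqref{eq:tune}. By~\eqref{eq:V}, the first and third equations are equivalent to
\begin{gather}
g=2z_*\lambda^d+\eps\nu\theta_1,\label{eq:g}\\
z_*\lambda^d(\lambda^{-2}+\lambda^4-2)+\eps\bigl(\lambda^2+\lambda^4-\nu(\theta_1+\theta_3)\bigr)=0.\label{eq:lambda}
\end{gather}
Write $\nu_0=\lambda_0^{2d}$. By~\eqref{eq:golden} and the implicit function theorem,~\eqref{eq:lambda} has an analytic solution $\lambda=\lambda_0+\gamma(\theta)\eps+O(\eps^2)$, where
\[
\gamma(\theta)=\frac{(1-\nu_0)\bigl(1-\nu_0(\theta_1+\theta_3)\bigr)}{\lambda_0^d\,(2\lambda_0^{-3}-4\lambda_0^3)},\qquad 2\lambda_0^{-3}-4\lambda_0^3>0.
\]
Along this solution,
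\[
R=R_0-\bigl(\lambda_0^2\gamma(\theta)-1\bigr)\eps+O(\eps^2),\qquad R_0=\lambda_0+\lambda_0^{-1}.
\]
As $d\to\infty$, we have $\gamma(\theta)\to\infty$ and $\gamma(\theta)/\gamma(0)\to1$ uniformly. Fix $d$ large. For $R$ slightly less than $R_0$, the last equation then determines a small positive function $\eps(R,\theta)$, continuous in both arguments, with
\[
0.9<\eps(R,\theta)/\eps(R,0)<1.1.
\]
Choose $R$ so that
\[
\eps(R,0)=\frac25\cdot\frac{(1-\lambda_0^2)\lambda_0^d}{1-\nu_0}\,\nu_0^J.
\]
Then $J\eps\to0$, so $\nu^J/\nu_0^J\to1$. Since $\eta\beta_{Q_{ij}}=(1-\mu)\nu z_0+O(\eps)$, we get
\[
\nu^J\beta_{Q_{ij}}=\frac52\,\frac{\eps(R,0)}{\eps(R,\theta)}+o(1),
\]
which proves~\eqref{eq:window}. Define $g$ by~\eqref{eq:g}. By~\eqref{eq:V}, the remaining equation in~\eqref{eq:tune} has the form
\[
(f-f_0)/d+O(\eps)=-\eta^2N\theta_2,
\]
where the term $O(\eps)$ is continuous in $\theta$ and does not involve $f$. This determines $f$.
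\end{proof}

Formula~\eqref{eq:V} also gives
\begin{equation}\label{eq:Q11}
V_{Q_{10}}=V_{Q_{01}},\qquad V_{Q_{11}}=V_{Q_{01}}+\theta_3+\lambda^6/\nu.
\end{equation}

\subsection{The ground states}\label{ssec:ground}

For fixed $d$ and all large $J$, the parameters $(\lambda,R,\varphi,\chi)$ just chosen stay in one compact set. We consider only ground states that satisfy the corresponding bound $C$ from Lemma~\ref{lem:reduction}.

\begin{lemma}\label{lem:cells}
For large $d$, and then large $J$, every such ground state is a concatenation of the six cells $P_0,P_1,Q_{ij}$.
\end{lemma}

\begin{proof}
\emph{Occupation numbers.} If $t_i\notin\{0,1\}$, moving it one step towards this set has increment at most $-\kappa+O(\eps)$. This is negative because $\kappa\to1$. So $t_i\in\{0,1\}$.

Put $G_i=\sum_j\mu^{|j|}\sigma_{i+j}$. Changing $\sigma_i$ by $\pm1$, and transferring a unit between $\sigma_i$ and $\sigma_{i+1}$, show that
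\begin{equation}\label{eq:G}
f-O(\eps)\le G_i\le1+f+O(\eps),\qquad|G_i-G_{i+1}|\le1-\mu+O(\eps).
\end{equation}
The identity
\[
(1-\mu^2)\sigma_i=(1-\mu)^2G_i+\mu(2G_i-G_{i-1}-G_{i+1})
\]
now gives $|(1+\mu)\sigma_i-(1-\mu)G_i|\le2\mu+O(\eps)$. Here $f$ is positive and of order $d\nu$, hence small. Therefore $-1<\sigma_i<2$, that is, $\sigma_i\in\{0,1\}$.

By the lower bound in~\eqref{eq:G}, large particles occur with bounded gaps. At each of them $z+\bar z-1=G_i+O(\eps)$, so $z,\bar z\in[1,1+2f]$.

\emph{Lengths of cells.} Inserting $L$ copies of $P_0$ has increment $L(\nu z_0-f+d\varpi)$, up to a term bounded in $L$. Hence $\varpi\ge\varpi_0+o(1)$.

Consider a cell of $k$ pairs, with $z$ taken at its left end and $\bar z$ at its right end. If $k\ge2$, deleting a pair with $\sigma_i=0$ has increment
\[
(1-\mu)\mu^{k-1}z\bar z-\varpi+O(\eps).
\]
Thus $\mu^{k-1-d}(1+2f)^2\ge1+o(1)$, which forces $k\le d+1$ for large $d$. Deleting the whole cell has increment
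\[
(z-1)(\bar z-1)-\mu^kz\bar z+f-k\varpi+O(\eps).
\]
If $k=d-r$ with $r\ge1$, its nonnegativity implies
\[
1+r\,\frac{1-\mu}\mu\le\mu^{-r}\le\frac{4f^2}\nu+z_0+r(1-\mu)z_0^2+o(1).
\]
This is impossible for large $d$, since $f_0^2/\nu\to0$ and $z_0\to1$. So $k\in\{d,d+1\}$.

\emph{Small particles.} Filling the position $r$ of a cell has increment
\[
\eta\bigl(z\lambda^{r-d}+\bar z\lambda^{2k-r-d}-2z_0+o(1)\bigr),
\]
and emptying it has the opposite increment. Consider the number
\[
\lambda_0^{r-d}+\lambda_0^{2k-r-d}-2.
\]
For $k=d$ it vanishes at $r=d$ and exceeds $1/5$ at all other odd $r$. For $k=d+1$ it equals $\lambda_0^2-1<0$ at $r=d$ and $r=d+2$. By~\eqref{eq:golden} it vanishes at $r=d-2$ and $r=d+4$, and elsewhere it exceeds $1/2$. For large $d$ it has the sign of the increment whenever it is nonzero. Only the six listed cells remain.
\end{proof}

Let $X_{ij}=P_1^JQ_{ij}P_1^J$, and define
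\[
W_1=P_1,\qquad W_2=P_0,\qquad W_3=X_{10},\qquad W_4=X_{01},\qquad W_5=X_{00}.
\]

\begin{lemma}\label{lem:words}
For large $d$, and then large $J$, every ground state under consideration is a concatenation of $W_1,\ldots,W_5$. On the faces of $\Theta$, the following words are absent from this decomposition:
\begin{equation}\label{eq:faces}
\begin{array}{ll@{\qquad}ll}
\theta_1=-9:&W_1,&\theta_1=1:&W_2,\\
\theta_2=-1:&W_3,W_4,W_5,&\theta_2=30:&W_1,W_2,\\
\theta_3=-1:&W_5,&\theta_3=1:&W_3,W_4.
\end{array}
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\nu<1/200$. All $\beta_c,\bar\beta_c$, and hence all $D,\bar D$, are nonnegative. Write $V=V_{P_1}$. By~\eqref{eq:E}, deletion of a word $U$ and insertion of $P_1$ give, respectively,
\begin{equation}\label{eq:basic}
V_U\le D\bar D,\qquad(1-\nu)D\bar D\le V.
\end{equation}
In the second inequality $D$ and $\bar D$ are taken at the same large particle. In particular $V\ge0$, and $V_U$ is bounded above over all words $U$ in the ground state.

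We claim that $V<100$. Otherwise each $P$-cell has weight at least $91$. By~\eqref{eq:tune} and~\eqref{eq:Q11}, each $Q$-cell has weight at least $-30N-1\ge-60J-61$. Take a $Q$-cell, the $l$ cells of type $P$ that follow it, and its interaction with the next $Q$-cell. By~\eqref{eq:window}, together they contribute to $V_U$ at least
\[
-60J-61+91l+4\nu^{l-2J}.
\]
For large $J$ this is at least $1$: use the term $91l$ if $l\ge J$, and the last term if $l<J$. All other interactions are nonnegative, so $V_U$ is unbounded. The same is clear if a half-line contains no $Q$-cell. This contradiction proves the claim.

Consequently $D\bar D<200<1/\nu$ at every large particle. If two consecutive $Q$-cells are separated by $l$ cells, then $D\bar D\ge4\nu^{l-2J}$ between them. Hence $l\ge2J$. If a cell $P_0$ is separated from a $Q$-cell by $l$ cells of type $P$, then $D\bar D\ge2\nu^{l-J}$ between them. Hence $l\ge J$. The ground state is therefore a concatenation of $P_1$, $P_0$ and the four words $X_{ij}$.

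We have $V_{X_{ij}}=V_{Q_{ij}}+2JV$, and in particular $V_{X_{00}}=N(V-\theta_2)$. The numbers $\beta_{X_{ij}}=\nu^J\beta_{Q_{ij}}$ and $\bar\beta_{X_{ij}}=\nu^J\bar\beta_{Q_{ij}}$ lie in $[2,3]$ and differ from one another by $o(1)$. At the junctions between words, therefore,
\begin{equation}\label{eq:four}
0\le D,\bar D<4.
\end{equation}
Replacing $X_{11}$ by $X_{01}$ changes $E$ by $-\theta_3-\lambda^6/\nu+o(1)<0$. So $X_{11}$ does not occur.

It remains to examine the faces.
\begin{itemize}
\item Replacing $W_1$ by $W_2$ changes $E$ by $\theta_1+D+\bar D$. This is negative for $\theta_1=-9$ and positive for $\theta_1=1$.
\item Replacing $W_5$ by $W_3$ or $W_4$ changes $E$ by $\theta_3+o(1)$. This settles the faces $\theta_3=\pm1$.
\item If $\theta_2=-1$, the weights of $W_3,W_4,W_5$ are at least $N-1>16$. These words are excluded by~\eqref{eq:basic} and~\eqref{eq:four}.
\item If $\theta_2=30$, insertion of $X_{00}$ at a junction gives $N(V-30)\ge-24$, so $V\ge29$. The weights of $W_1,W_2$ are then at least $20$, and they are excluded in the same way.\qedhere
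\end{itemize}
\end{proof}

We regard the $W_i$ also as words in $A,B$, by writing each pair $(\sigma_i,t_i)$ as
\[
A^{n+\sigma_i-t_{i-1}-t_i}B^{n'+t_i}.
\]
This does not depend on the context, because $t_i=0$ in the first and last pair of each of the six cells. In a concatenation, the run lengths determine the pairs $(\sigma_i,t_i)$, and hence the cells. Each $Q$-cell with $J$ cells on either side forms one word, and every remaining cell is a word by itself. Thus the decomposition is unique and can be read from windows of bounded length.

Let $\setA(\theta)$ now denote the pair~\eqref{eq:AB} with the parameters given by Lemma~\ref{lem:param} and~\eqref{eq:phases}. It depends continuously on $\theta$, while $n,n'$ and the five words do not depend on $\theta$. The outcome of the construction is the next theorem, whose proof is completed in Section~\ref{ssec:proof-pair}.

\begin{theorem}\label{thm:family}
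Let the odd number $d$, then $J$, and then $n$ be large enough. For every $\theta\in\Theta$, all sequences in $Z(\setA(\theta))$ are concatenations of $W_1,\ldots,W_5$, subject to the exclusions~\eqref{eq:faces}. The subshift $Y_\theta$ of their index sequences is $\pi_*$-ordered, where $(\pi_*(1),\ldots,\pi_*(5))=(5,4,2,3,1)$.
\end{theorem}

\section{Proofs and auxiliary relations}\label{sec:proofs}

\subsection{Order and frequencies}\label{ssec:aux}

Let $(u,v)$ and $(u',v')$ each be the vectors of a lift at one moment of time. Suppose that they are proportional to $(1,y),(1,x)^\tp$ and $(1,y'),(1,x')^\tp$, with $1+xy>0$ and $1+x'y'>0$. By~\eqref{eq:compare}, $|uv'|\,|u'v|\le(uv)(u'v')$. Hence $(1+x'y)(1+xy')\le(1+xy)(1+x'y')$, that is,
\begin{equation}\label{eq:cross}
(x-x')(y-y')\ge0.
\end{equation}

\begin{lemma}\label{lem:criterion}
Suppose that real sequences $(x_k),(y_k)$ are assigned to every $\omega$ in a subshift. Assume that for any two sequences $\omega,\omega'$ and any indices $k,l$:
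\begin{enumerate}[\upshape(a)]
\item $(x_k-x'_l)(y_k-y'_l)\ge0$;
\item $\pi(\omega_{k-1})<\pi(\omega'_{l-1})$ implies $x_k<x'_l$;
\item $\omega_k<\omega'_l$ implies $y_k<y'_l$;
\item $\omega_k=\omega'_l$ and $y_{k+1}<y'_{l+1}$ imply $y_k<y'_l$.
\end{enumerate}
Then the subshift is $\pi$-ordered.
\end{lemma}

\begin{proof}
Suppose that $iw$ and $i'w'$ occur, with $\pi(i)<\pi(i')$ and $w>w'$. Let $w,w'$ begin at the positions $k,l$. Then $x_k<x'_l$ by (b). Applying (c) at the first difference between $w$ and $w'$, and then (d) repeatedly, gives $y_k>y'_l$. This contradicts (a).
\end{proof}

\begin{lemma}\label{lem:iet}
An invariant probability measure $\mm$ on a $\pi$-ordered subshift equals $\mm_{\pi,p}$, where $p_i=\mm[i]$ are its letter frequencies.
\end{lemma}

\begin{proof}
Forward itineraries of an interval exchange are lexicographically nondecreasing functions of the point. Hence $Y(\pi,p)$ is also $\pi$-ordered.

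Form the table of cylinder measures $\mm[iw]$. Order its rows by $\pi(i)$, and order its columns, indexed by the words $w$ of length $k$, lexicographically. The row sums are $p_i$ and the column sums are $\mm[w]$. By Definition~\ref{def:order}, the sum over any upper left rectangle is the smaller of the total of its rows and the total of its columns. The table is thus determined by its row and column sums. The same applies to $\mm_{\pi,p}$, and induction on $k$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let a tuple $\setA(\theta)$ of invertible matrices depend continuously on $\theta$ in a box $\prod_{i=1}^r[\theta_i^-,\theta_i^+]$. Let $\Phi=(\Phi_1,\ldots,\Phi_r)$ be a continuous affine function of an invariant measure. Suppose that all maximizing measures satisfy $\Phi_i\ge0$ when $\theta_i=\theta_i^-$, and $\Phi_i\le0$ when $\theta_i=\theta_i^+$. Then $\Phi$ vanishes at a maximizing measure of some $\setA(\theta)$.
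\end{lemma}

\begin{proof}
Let $\mathcal F(\theta)$ be the set of values of $\Phi$ on the maximizing measures. It is nonempty, compact and convex. The left side of~\eqref{eq:max} is upper semicontinuous in $(\theta,\mm)$ and never exceeds the right side, which is continuous. So $\mathcal F$ has a closed graph.

Apply Kakutani's theorem, on the product of the box and a large ball, to
\[
(\theta,c)\mapsto\Bigl(\operatorname*{arg\,max}_{\theta'}\langle\theta',c\rangle\Bigr)\times\mathcal F(\theta).
\]
At a fixed point, $c_i>0$ would force $\theta_i=\theta_i^+$ and hence $c_i\le0$. Similarly $c_i<0$ is impossible. Thus $0=c\in\mathcal F(\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tuple}}

The matrix $A_i$ acts on the slopes of positive columns and rows by
\begin{equation}\label{eq:slopes}
x\mapsto\pi(i)+\frac x{1+ix}\in(\pi(i),\pi(i)+1),\qquad y\mapsto i+\frac y{1+\pi(i)y}\in(i,i+1).
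\end{equation}
So the matrices share neither a right nor a left Perron vector, and the set is irreducible. Its normalized products $M$, including the empty one, are therefore bounded. Let $|v|$ denote the vector of absolute values of the entries of $v$. Then $v\mapsto\sup_M\|M|v|\|_1$ is a monotone extremal norm. In this norm lifts can be chosen nonnegative, and they are then positive.

By~\eqref{eq:cross} and~\eqref{eq:slopes}, the slopes of these lifts satisfy the hypotheses of Lemma~\ref{lem:criterion}. The first assertion now follows from Lemma~\ref{lem:iet}.

Fix $\theta_m=0$ and let the other coordinates range over $[-L,L]$, with $L$ large. If $\theta_i=-L$, every entry of $A_i$ is smaller than the corresponding entry of $A_m$. By~\eqref{eq:compare}, the letter $i$ is then absent from the Mather set. Likewise, the letter $m$ is absent if $\theta_i=L$. Apply Lemma~\ref{lem:fixed} with $\Phi_i=p_i\mm[m]-p_m\mm[i]$. It gives a maximizing measure with frequency vector $p$, and this measure is $\mm_{\pi,p}$.

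The Mather set is the support of a maximizing measure, so it has the form $Y(\pi,q)$ and contains $Y(\pi,p)$. If $F_{\pi,p}$ is regular, then $Y(\pi,p)$ already has the largest possible number of words of every length. The two subshifts therefore coincide.\qed

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{ssec:proof-red}

In this proof all estimates refer to $n\to\infty$ and are uniform. Write $\rho=\rho(\{A,B\})$.

\emph{Step 1: the spectral radius and the norm.} Neither matrix increases $\NN$, so $\rho\le1$. By~\eqref{eq:runs},
\[
B^{n'}A^n=-\Lambda e^{-\chi\delta'\ga}\Lambda e^{-\varphi\delta\ga}.
\]
The upper left entry of $\ga$ is zero, so this matrix has spectral radius $1+O(\delta^2)$. Hence $\log\rho=O(\delta^3)$.

Take any extremal norm, scaled so that $\|e_1\|=1$. No product of $A$ and $B$ increases it. By following the unit sphere of $\NN$, any of its points can be sent by such a product to within $O(\delta)$ of any other. Therefore $\|\cdot\|=(1+O(\delta))\NN$. In a lift, $u_k$ is a supporting functional at $v_k$. Since $\NN$ is of class $C^1$, compactness gives
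\begin{equation}\label{eq:normal}
u_k=d\NN(v_k)+o(1).
\end{equation}

\emph{Step 2: the runs.} Suppose that the $k$th letter is $A$. By~\eqref{eq:compare}, $u_k\tilde Av_k\le1$ and $u_k\tilde A^{-1}v_k=u_{k+1}v_k\le1$. Since $\tilde A^{\pm1}=I\pm\delta\ga+O(\delta^2)$, we obtain
\begin{equation}\label{eq:station}
u_k\ga v_k=O(\delta).
\end{equation}
Similarly, $u_k\gb v_k=O(\delta)$ if the letter is $B$. In view of~\eqref{eq:normal} and Section~\ref{ssec:norm}, the letter $A$ is used only within $o(1)$ of $\pm\Gamma$, and $B$ only within $o(1)$ of $\pm S\Gamma$.

Near $\pm e_1$ the letter $A$ cannot be followed by $B$. Indeed, $d\NN(e_1)=e_1^\tp$, and the upper left entry of $\ga\gb-\gb\ga$ is $\lambda^{-1}-\lambda$. So $u_{k+2}\tilde B\tilde Av_k=1$ would imply
\[
u_{k+2}\tilde A\tilde Bv_k=1+\delta\delta'\bigl(\lambda^{-1}-\lambda+o(1)\bigr)>1.
\]
Conjugating by $S$, we see that near $\pm Se_1$ the letter $B$ cannot be followed by $A$. Each letter turns the vector counterclockwise by an angle of order $\delta$. The sequence therefore consists of alternating runs, one for each of the four arcs traversed. Every run has duration $T+o(1)$.

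\emph{Step 3: bounded deviations.} Number the runs by $j\in\mathbb Z$, giving even numbers to runs of $A$. Write their durations as $T+\delta h_j$. Once these $h_j$ are known to be bounded, they differ by $O(\delta)$ from those of Section~\ref{ssec:gas}.

At the start of an even run put $(\hat u_j,\hat v_j)=(u,v)$. At the start of an odd run put $(\hat u_j,\hat v_j)=(uS,S^{-1}v)$. By~\eqref{eq:runs}, up to scalar factors,
\[
\hat v_{j+1}=\Lambda e^{\delta h_j\ga}\hat v_j,\qquad\hat u_j=\hat u_{j+1}\Lambda e^{\delta h_j\ga}.
\]
Let $\hat v_j$ and $\hat u_j$ be proportional to $(1,\delta x_j)^\tp$ and $(1,-\delta y_j)$. Let $M$ be the supremum of all $|x_j|,|y_j|,|h_j|$. Step~2 shows that $\delta M=o(1)$. Taylor expansion and~\eqref{eq:station} give
\begin{gather*}
x_{j+1}=\lambda(x_j+h_j)+O(\delta M^2),\qquad y_j=h_j+\lambda y_{j+1}+O(\delta M^2),\\
x_j+y_j=O(1)+O(\delta M^2).
\end{gather*}
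Summing the first two relations yields $(Kh)_j=x_j+y_j+O(\delta M^2)$. On the other hand,
\[
(1-\lambda^2)h_j=(1+\lambda^2)(Kh)_j-\lambda(Kh)_{j-1}-\lambda(Kh)_{j+1}.
\]
Thus $M=O(1)+o(M)$, and $M$ is bounded. This proves (i) and (ii).

\emph{Step 4: minimality of the energy.} For bounded $h$ and $x$,
\[
\Lambda e^{\delta h\ga}\binom1{\delta x}=\exp\Bigl(-\delta^2\bigl(hx+\tfrac12h^2\bigr)+O(\delta^3)\Bigr)\binom1{\delta\lambda(x+h)+O(\delta^2)}.
\]
Division of the matrices by $\rho$ contributes the factor $\exp(-\delta^2\varpi+O(\delta^3))$ for each pair of runs, where $\varpi=(n+n')\delta^{-2}\log\rho$. This number is bounded by Step~1.

Take the vector $v$ of the lift at the start of a block of pairs of runs, and the row $u$ at its end. Between them place any fixed block of $L\ge0$ pairs, with deviations $h'_0,\ldots,h'_{2L-1}$ and normalized product $\Pi$. Up to a term independent of the inserted block,
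\[
-\delta^{-2}\log|u\Pi v|=\sum_{j=0}^{2L-1}\bigl(h'_jx'_j+\tfrac12h_j'^2\bigr)+x'_{2L}\,y+L\varpi+O(\delta).
\]
Here $x'_0$ and $y$ are the coordinates of $v$ and $u$, and $x'_{j+1}=\lambda(x'_j+h'_j)$. By (ii), the right side equals, up to $O(\delta)$, the sum of the terms of~\eqref{eq:H0} that involve or cross the block. By~\eqref{eq:compare}, the original block minimizes the left side. Pass to a subsequence along which $\varpi$ converges. In the limit, every replacement has a nonnegative increment.\qed

\subsection{Proofs of Theorems~\ref{thm:family} and~\ref{thm:pair}}\label{ssec:proof-pair}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Fix $d$ and $J$ as in Lemma~\ref{lem:words}. The conclusions of that lemma can be tested on windows containing a fixed number of pairs. Suppose that one of them fails in the Mather set for arbitrarily large $n$. Move the offending window to the origin, and pass to a subsequence along which $\theta$ and the configurations converge. By Lemma~\ref{lem:reduction} the limit is a ground state with the same defect, a contradiction.

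It remains to check the order. The bound~\eqref{eq:four} holds in any concatenation of the five words. So at a junction that follows $W_i$ we have
\[
D\in\beta_{W_i}+[0,4\nu_{W_i}],
\]
and at a junction that precedes $W_i$ we have $\bar D\in\bar\beta_{W_i}+[0,4\nu_{W_i}]$. For $W_1$ and $W_2$ these intervals are $[0,4\nu]$ and $[1,1+4\nu]$. For $W_3,W_4,W_5$ they have length $4\mu\nu^{2J+1}$. By~\eqref{eq:beta}, their left ends lie in $[2,3]$ and are at least $\lambda^4\nu^J$ apart. The five intervals are therefore disjoint, and~\eqref{eq:beta} gives their order:
\begin{align*}
\bar D\text{ increases along the following words }&W_1,W_2,W_3,W_4,W_5;\\
D\text{ decreases along the preceding words }&W_5,W_3,W_4,W_2,W_1.
\end{align*}

Substitute~\eqref{eq:decomp} in Lemma~\ref{lem:reduction}(ii) at a junction. The two neighboring $t_i$ vanish, and the other $q^i$ contribute nothing because $Kq^i$ vanishes at even sites. Hence
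\[
x=\mathrm{const}-\eta D+O(\delta),\qquad-y=\mathrm{const}+\eta\bar D+O(\delta),
\]
with constants depending only on the parameters. For large $n$, the slopes $\delta x$ and $-\delta y$ thus satisfy (b) and (c) of Lemma~\ref{lem:criterion} with $\pi=\pi_*$. Condition (a) is~\eqref{eq:cross}. Finally, the product along each $W_i$ is, up to sign, within $O(\delta)$ of a fixed power of $\Lambda$. It acts increasingly on slopes near zero, which gives (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Fix $d,J,n$ as in Theorem~\ref{thm:family}. They do not depend on $p$. For a maximizing measure, let $m_i$ be the probability that the word $W_i$ of the decomposition starts at the origin. This is the measure of a fixed finite union of cylinders. Put
\begin{align*}
\Phi_1&=p_1m_2-p_2m_1,\\
\Phi_2&=(p_3+p_4)(m_1+m_2)-(p_1+p_2)(m_3+m_4+m_5),\\
\Phi_3&=p_4(m_3+m_4)-p_3m_5.
\end{align*}
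The exclusions~\eqref{eq:faces} give the signs required in Lemma~\ref{lem:fixed}. So for some $\theta$ there is a maximizing measure for which $(m_1,m_2,m_3+m_4,m_5)$ is proportional to $p$. Put $Y=Y_\theta$. The Mather set is a tower over $Y$, and (i) holds.

The permutation $\pi_*$ keeps the third and fourth intervals adjacent and in order. Therefore $F_{\pi_*,q}$ coincides with the order-reversing exchange $F_{\hat q}$, where
\[
\hat q=(q_1,q_2,q_3+q_4,q_5).
\]
The subshift $Y$ is the support of an invariant measure, since this is true of the Mather set. By Lemma~\ref{lem:iet}, $Y=Y(\pi_*,q)$ for some $q$, and its four-letter image is $Y(\hat q)$. The same lemma, applied to the measure just found, gives $Y(p)\subset Y(\hat q)$.

Since $Y(p)$ has $3k+1$ words of length $k$, the two subshifts coincide and $F_{\hat q}$ is regular. Now $Y$ is the coding of $F_{\hat q}$ by a refinement of its own partition. So $Y$ is minimal and (ii) holds.

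An infinite minimal subshift has no periodic orbits, and its invariant measures vanish on countable sets. A spectrum maximizing product would give a periodic orbit in the Mather set. The last assertions of the theorem follow.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:freq}}

A cell with $k$ pairs and $j$ small particles contains $kn+1-2j$ letters $A$ and $kn'+j$ letters $B$. In particular, $W_3$ and $W_4$ have the same letter counts. Let $c_1,c_2,c_3,c_4\in\mathbb R^2$ be the letter counts of $W_1,W_2,W_3,W_5$, and put $\Psi q=\sum_iq_ic_i$. Then
\begin{equation}\label{eq:counts}
c_1-c_2=c_3-c_4=(-2,1).
\end{equation}

Assign the number $(b-(2+R)j)/k$ to a word with $b$ cells, $k$ pairs and $j$ small particles. If these numbers differ for two words, then for large $n$ their letter counts are not parallel, as expansion of the determinant shows. The number is positive for $W_2$ and negative for $W_3$. It equals $-(1+R)/d$ for $P_1$, and it has the smaller value $-(3+2R)/(d+1)$ for $Q_{00}$. So it differs for $W_1$ and $W_5$. We may therefore assume that
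\[
c_2\nparallel c_3,\qquad c_1\nparallel c_4.
\]

Keane~\cite{Kea77} constructed a regular exchange of four intervals with exactly two ergodic probability measures. Its permutation lies in the Rauzy class of the order-reversing one. So there is also a regular $F_p$ with this property; see~\cite{Yoc}. Let $q,q'$ be the vectors of masses that its two ergodic measures give to the intervals. They are positive, and by Lemma~\ref{lem:iet} they are not proportional. The corresponding maximizing measures have letter frequencies proportional to $\Psi q$ and $\Psi q'$. We must arrange that $\Psi q\nparallel\Psi q'$.

Let $\Sigma(q)$ be the sum of the coordinates of $q$. For $j=1,4$, let $L_j$ be the linear map that replaces $q_j$ by $\Sigma(q)$ and keeps the other coordinates. The order-reversing exchange with lengths $L_jp$ has $F_p$ as a first return map. It is reached by three steps of Rauzy induction, from the left if $j=1$ and from the right if $j=4$. This new exchange is regular and has two ergodic measures, with mass vectors proportional to $L_jq$ and $L_jq'$. Applying one $L_j$ if necessary, we may assume that $\Psi q$ is parallel to neither $c_1$ nor $c_4$.

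Suppose that $\Psi q'=t\Psi q$, and put $r=q'-tq$. Then $r\ne0$, $\Psi r=0$, and
\[
\det(\Psi L_jq,\Psi L_jq')=(\Sigma(r)-r_j)\det(\Psi q,c_j),\qquad j=1,4.
\]
If both determinants vanished, we would have $r_1=r_4=\Sigma(r)$, and so $r_3=-r_1-r_2$. By~\eqref{eq:counts}, this gives
\[
0=\Psi r=(r_1+r_2)c_2-r_2c_3,
\]
whence $r=0$, a contradiction. Thus one of the exchanges with lengths $p$, $L_1p$, $L_4p$ has the required property. Theorem~\ref{thm:pair}, applied to it, proves (i) and (ii).

Every limit of empirical measures along a sequence in $Z$ is an invariant measure on $Z$. So all limit points of the proportion of $A$ lie in $[\alpha_1,\alpha_2]$. Fix $i\in\{1,2\}$ and $l\ge1$. The sequences for which this proportion is at distance less than $1/l$ from $\alpha_i$ at some time $k\ge l$ form an open subset of $Z$. It contains the orbit of a generic point of the $i$th measure, so it is dense by minimality. Baire's theorem gives (iii).

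Finally, evaluating the left side of~\eqref{eq:max} for the pair $\{tA,B\}$ at the two ergodic measures gives
\[
\rho(\{tA,B\})\ge\rho(\{A,B\})\max\{t^{\alpha_1},t^{\alpha_2}\},\qquad t>0,
\]
with equality at $t=1$. This proves (iv).\qed

\section{Notes and comments}\label{sec:comments}

\begin{remark}
After a diagonal conjugation, the generators $\ga,\gb$ become the permutable pair of~\cite[Example~2.4]{Koz24} with $\varkappa=\lambda^{-1/2}$. The matrix $S$ exchanges them. The sampled matrices $A,B$ are not permutable, because $\delta\ne\delta'$.
\end{remark}

\begin{remark}
Two resonances drive the construction. When $R=\lambda+\lambda^{-1}$, lengthening a run of $B$ by one letter and shortening both neighboring runs of $A$ by one letter has no effect at a distance in~\eqref{eq:H0}. A small detuning turns this move into a small particle. The identity $\lambda_0^{-2}+\lambda_0^4=2$ then makes such a particle almost free of cost in a short cell and in a long cell at the same time. These two choices, together with the choice of the cell length, supply the three independent frequencies of a four-interval exchange.
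\end{remark}

\begin{remark}
The proof uses no machine computation, but it does not produce numerical entries. The numbers $d,J,n$ are only required to be large, and $\theta$ comes from a fixed point theorem. The two frequencies in Corollary~\ref{cor:freq} differ by $O(1/n)$. We make no claim that such pairs are typical.
\end{remark}

\begin{remark}
By Theorem~\ref{thm:tuple}, the coding of any regular exchange of $m$ intervals is available with $m$ positive matrices. We do not know whether a pair of $2{\times}2$ matrices can have a minimal Mather set with three or more ergodic measures.
\end{remark}

\section{Conclusion}\label{S:conclusion}

The example in~\cite{Koz24} showed that two periodic optimal regimes of a pair of $2{\times}2$ matrices can use the factors in different proportions. We have shown that different proportions can occur within one minimal Mather set, where no finite word distinguishes the two regimes. More generally, pairs of real $2{\times}2$ matrices realize every regular order-reversing exchange of four intervals, up to a fixed substitution and a countable set. A classification of their optimal products must therefore include dynamics of genus two as well as circle rotations.

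\end{document}
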